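# Three Patterns per Connection: Classification Capability of Multithreshold Quadratic Networks of Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*— This letter asks how much classification capability a multithreshold quadratic neuron loses when it is operated in saturation. Suppose that $k$ such neurons may be connected in any acyclic way, that $s\ge1$ of them are sigmoidal, and that the others are Heaviside neurons. We prove that the largest $N$ for which every dichotomy of every $N$ patterns can be implemented is $2k^2-\frac12(k-s)^2+O(k^{3/2})$. Thus a connection between saturated neurons is worth exactly three patterns, against four for sigmoidal ones. We also find the corresponding constants for conventional and single-threshold neurons. The upper bounds follow from a sharpening of Sontag's bound of two patterns per parameter.**

## I. Introduction

The capability of a network is often measured by the largest $N$ such that it can implement every dichotomy of every set of $N$ patterns. With one hidden layer of $k$ neurons, Heaviside networks reach about $k$ patterns and sigmoidal networks at least about $2k$ [1], [10]. With more layers, the capability has order $k^2$. Huang [4] fitted $N$ samples with $2\sqrt{3N}$ sigmoidal neurons, and Yun *et al.* [14] obtained the same order for rectifiers. For interpolation of generic data, Madden [8] showed that about $\sqrt{2N}$ neurons are necessary and about $2\sqrt{2N}$ are sufficient. Kong *et al.* [6] determined, up to logarithmic factors, the VC dimension of Heaviside networks with skip connections or linear neurons. The general upper bound is due to Sontag [11]: a network with $P$ parameters has capability at most $2P+1$. Fewer parameters suffice if the patterns are well separated [9], [12], which we do not assume.

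Chiang and Fu [2] introduced multithreshold quadratic neurons, which carry a threshold as well as a weight on every connection. They dichotomized $4k+1$ patterns with $k+1$ hidden neurons, and reported gains of four over committee machines and two over sigmoidal perceptrons. These factors compare particular constructions. Moreover, all neurons but one in their network only imitate Heaviside neurons. We ask whether anything is lost by working in saturation, and what the factors become when each kind of neuron is given its best architecture. The answer is that the factors four and two are exact for sigmoidal neurons, but the factor four drops to exactly three if all neurons but one are saturated. We determine the whole tradeoff between these cases. To our knowledge, neither these constants nor the sharpening of Sontag's bound has appeared before.

Section II defines the networks. Section III proves the upper bound and gives matching constructions. Section IV lists the questions that remain.

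## II. Networks of Heaviside and Sigmoidal Neurons

A network is a list of $k$ neurons with outputs $h_1,\dots,h_k$. Neuron $j$ receives $\boldsymbol z=(1,\boldsymbol x,h_1,\dots,h_{j-1})$, where $\boldsymbol x\in\mathbb R^n$ is the pattern; some connections may be absent. Its *excitation* $q$ has one of three types:

$$
\begin{aligned}
\text{linear (L):}\quad &q=\boldsymbol w\cdot\boldsymbol z,\\
\text{single-threshold quadratic (S):}\quad &q=\theta-(\boldsymbol w\cdot\boldsymbol z)^2,\\
\text{multithreshold quadratic (M):}\quad &q=\boldsymbol\Theta\cdot\boldsymbol z-(\boldsymbol w\cdot\boldsymbol z)^2 .
\end{aligned}
$$

A *Heaviside* neuron outputs $\mathcal H(q)$, which is $1$ for $q\ge0$ and $0$ otherwise. A *sigmoidal* neuron outputs $\sigma(q)=1/(1+e^{-q})$. A pattern is accepted when the last neuron has $q\ge0$, so that neuron may always be regarded as a Heaviside neuron. All parameters are unrestricted real numbers.

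Let $N_L(k,s)$, $N_S(k,s)$, and $N_M(k,s)$ be the largest capabilities of architectures with $k$ neurons of the indicated type, at most $s$ of them sigmoidal. These numbers do not depend on $n$. Indeed, every finite set projects injectively onto some line, and a training set may itself lie on a line. We therefore take $n=1$.

We call a parameter *additive* if it lies on a connection between two Heaviside neurons and is either a weight of a linear neuron or a threshold of a multithreshold neuron. Such a parameter is just added to the excitation whenever a certain bit equals $1$.

## III. Classification Capability of Networks of Arbitrary Depth

The upper bound needs a training set with no numerical coincidences for a network to exploit. We obtain one from model theory.

Several sequences are *mutually indiscernible* over a set $A$ if the truth value of every first-order formula with parameters in $A$, evaluated at an increasing tuple from each sequence, is independent of the choice of these tuples. The real ordered field with exponentiation is o-minimal [13], and hence dp-minimal [3]. By [5, Lemma 4.1], its elementary extensions therefore have the following property.

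> (F) If finitely many infinite sequences are mutually indiscernible over $A$, and $a$ is a single element, then all but at most one of them are mutually indiscernible over $A\cup\{a\}$.

By Ramsey's theorem and compactness, some elementary extension $\mathcal R$ contains a strictly increasing sequence $(x_r)_{r\in\mathbb R}$ that is indiscernible over the empty set. Call a finite set $D\subset\mathbb R$ a *break set* for $A\subset\mathcal R$ if the subsequences indexed by the components of $\mathbb R\setminus D$ are mutually indiscernible over $A$. Thus $\emptyset$ is a break set for $\emptyset$. The next lemma is a form of (F) familiar in the theory of dp-rank.

**Lemma 1:** If $D$ is a break set for $A$ and $a\in\mathcal R$, then $D\cup\{d\}$ is a break set for $A\cup\{a\}$ for some real $d$.

*Proof:* Choose pairwise disjoint finite sets $E_1,E_2,\dots\subset\mathbb R$ such that $E_\mu$ meets every open subinterval of $[-\mu,\mu]$ of length $1/\mu$. Each $D\cup E_\mu$ is a break set for $A$. By (F), we can discard one component $J_\mu$ of its complement so that the others give mutually indiscernible sequences over $A\cup\{a\}$.

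If some real number lies in infinitely many $J_\mu$, call it $d$ and keep only those $\mu$. These intervals shrink to $d$. Otherwise choose $d$ arbitrarily. In both cases, any $r_1<\dots<r_l$ outside $D\cup\{d\}$ lie in undiscarded components once $\mu$ is large.

The components are open. Hence the truth value at $(x_{r_1},\dots,x_{r_l})$ of a formula over $A\cup\{a\}$ is locally constant in $(r_1,\dots,r_l)$. The increasing tuples with each entry in a prescribed component of $\mathbb R\setminus(D\cup\{d\})$ form a convex set, so the truth value is constant on them. □

**Theorem 1:** An architecture with $P$ parameters, of which $Q$ are additive, has capability at most $2P-Q+1$.

*Proof:* Suppose that any $N$ increasing real numbers can be given alternating labels by the network. This is a first-order statement, so it holds in $\mathcal R$. Fix parameter values in $\mathcal R$ that label $x_1,\dots,x_N$ alternately. Let $U$ be the set of values of the nonadditive parameters, and $V_j$ the set of values of the additive parameters of neuron $j$.

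By Lemma 1, $U$ has a break set $D$ with $|D|\le P-Q$. Starting from this same $D$ for each $j$, we obtain a break set $D\cup D_j$ for $U\cup V_j$ with $|D_j|\le|V_j|$.

For $1\le i<N$, charge the interval $[i,i+1]$ to the first Heaviside neuron whose outputs at $x_i$ and $x_{i+1}$ differ. There is one, since the labels differ. At most $2|D|$ of these intervals meet $D$. Call the others *clear*.

Suppose that a clear interval $[i,i+1]$ is charged to $j$. The Heaviside neurons before $j$ have the same output vector $\beta$ at $x_i$ and $x_{i+1}$. When their outputs are clamped at $\beta$, the excitation of neuron $j$ takes the form

$$\psi_{j,\beta}(x)+b_{j,\beta},\tag{1}$$

where the function $\psi_{j,\beta}$ is definable from $U$ alone and the constant $b_{j,\beta}$ is a sum of elements of $V_j$. The assertion that (1) is nonnegative is a formula over $U\cup V_j$ that distinguishes $x_i$ from $x_{i+1}$. Therefore $[i,i+1]$ meets $D_j$.

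Next, two clear intervals charged to $j$ cannot intersect. Otherwise they are $[i-1,i]$ and $[i,i+1]$, and the same $\beta$ occurs at $x_{i-1}$, $x_i$, and $x_{i+1}$. The three indices lie in one component of $\mathbb R\setminus D$, so

$$\psi_{j,\beta}(x_{i-1})<\psi_{j,\beta}(x_i)\iff\psi_{j,\beta}(x_i)<\psi_{j,\beta}(x_{i+1}).$$

Thus (1) is monotone on these three points, and the output of neuron $j$ cannot change twice.

It follows that at most $|D_j|$ clear intervals are charged to $j$. Hence

$$N-1\le2|D|+\sum_j|D_j|\le2(P-Q)+Q.\qquad\square$$

For $Q=0$ this is Sontag's bound, which also corresponds to the alternation bound in [5, Proposition 2.8].

**Corollary 1:** For $0\le s\le k$,

$$
\begin{aligned}
N_L(k,s)&\le k(k+3)-\tbinom{k-s}{2}+1,\\
N_S(k,s)&\le k(k+5)+1,\\
N_M(k,s)&\le2k(k+3)-\tbinom{k-s}{2}+1 .
\end{aligned}
$$

*Proof:* We may assume that all connections are present. Neuron $j$ then has $j+1$ inputs, so $P$ equals $k(k+3)/2$, $k(k+5)/2$, and $k(k+3)$, respectively. For types L and M, each pair of Heaviside neurons contributes an additive parameter. □

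The constructions need two auxiliary lemmas. Call a neuron *ideal* if it outputs $0$, $\frac12$, or $1$ according as $q<0$, $q=0$, or $q>0$. Call it *strict* if $q\ne0$ at every training pattern.

**Lemma 2:** Consider a network of ideal neurons whose last neuron is strict. The following changes can be made without altering the classification of a finite training set.

1) A strict linear neuron can be replaced by a strict neuron of type S or M.
2) After rescaling, any chosen strict neurons can be made Heaviside neurons and all the others sigmoidal.

*Proof:* For 1), the excitation $\Lambda^2-(q-\Lambda)^2=q(2\Lambda-q)$ has the sign of $q$ on the training set when $\Lambda$ is large.

For 2), note that each type of excitation is closed under multiplication by $\lambda>0$. Replace the neurons from last to first, maintaining the following property: at every pattern, the neurons already replaced give the correct decision for all values of the earlier outputs close enough to the ideal ones. This holds for the last neuron because it is strict. Making a strict neuron Heaviside preserves the property, since its output is locally constant. For a sigmoidal neuron, $\sigma(\lambda q)$ tends to the ideal output as $\lambda\to\infty$. Fix a large $\lambda$ and use the continuity of $\sigma(\lambda q)$ in the earlier outputs. □

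**Lemma 3:** Let the patterns lie in the interiors of $\nu^2$ consecutive intervals, listed row by row in a $\nu\times\nu$ array. There are $2\nu$ strict linear neurons such that the indicators $\mathrm{Row}_a$ and $\mathrm{Col}_b$ of all rows and columns are affine functions of their outputs. With $\nu$ more neurons, the same holds for the indicator of any one given union of the intervals.

*Proof:* Let $e_{ab}$ be the endpoint at which interval $(a,b)$ begins. Compare the input with each $e_{a1}$. Differences of consecutive comparisons give $\mathrm{Row}_a$. Then compare the input with $\sum_ae_{ab}\mathrm{Row}_a$ for each $b$, which gives $\mathrm{Col}_b$ in the same way. The union indexed by a set $J$ has the indicator

$$\sum_b\mathcal H\Big(\mathrm{Col}_b+\sum_{a:(a,b)\in J}\mathrm{Row}_a-\tfrac32\Big).\qquad\square$$

We can now give the main construction. As in [1], only the smaller class is stored. As in [4], the patterns are divided into blocks, and an address selects the weights for each block. Using nearly all pairs of neurons to obtain a sharp constant is in the spirit of Lupanov's work on Boolean threshold circuits [7]. The new device is an address signal with three values, produced by a binary neuron. Read at the value $2$, a connection places two class boundaries. Read at the value $1$, the same connection places a third.

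**Theorem 2:** Let $m\ge2$ and $0\le m_0\le m$ be even. There is an architecture of $m+O(\sqrt m)$ multithreshold neurons, of which $m-m_0+1$ are sigmoidal, with capability at least $2m^2-2m-\frac12m_0^2+1$.

*Proof:* Put $T=m^2-m-m_0^2/4$, so that there are $2T+1$ patterns. Call the smaller class positive, and add patterns to it until it has exactly $T$. We use *storage neurons* $1,\dots,m$, with outputs $h_1,\dots,h_m$. The first $m_0$ will be strict, and we group them into the pairs $(1,2),(3,4),\dots$. All neurons except the one in Step 2 are ideal until the end of the proof.

*Step 1: Distributing the patterns.* A *marker* is a chosen point of the line that is not a pattern. Choose markers

$$\tau_0>\kappa_1>\tau_1>\dots>\kappa_m>\tau_m$$

with all patterns in $(\tau_m,\tau_0)$. Block $B_t=(\tau_t,\tau_{t-1})$ has the halves $B_t^+=(\kappa_t,\tau_{t-1})$ and $B_t^-=(\tau_t,\kappa_t)$. Place the markers so that the positive patterns of $B_t$ are exactly the following.

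- For each $j$ with $t<j\le m_0$, there is one pattern $p_{tj}$ in $B_t^+$.
- For each pair $(j,j+1)$ with $j>t$, there is one pattern in $B_t^-$. Enclose it, and no other pattern, between markers $\rho_{tj}$ and $\rho_{t,j+1}$ in $B_t^-$.
- For each $j>\max(t,m_0)$, there are two consecutive positive patterns $p_{tj}<p'_{tj}$ in $B_t^-$.

For odd $t<m_0$, also put $\rho_{t,t+1}=\kappa_t$. The number of positive patterns used is

$$\binom{m_0}2+\frac{m_0}2\Big(\frac{m_0}2-1\Big)+2\binom m2-2\binom{m_0}2=T .$$

*Step 2: The input neuron.* Take $x_*$ larger than all patterns and markers. One sigmoidal neuron computes $y=\sigma(-\lambda(x-x_*)^2)$, and all other neurons read $y$ in place of $x$. If $x<x'<x_*$, then $y(x)/y(x')\to0$ as $\lambda\to\infty$.

From now on, patterns and markers are denoted by their $y$-values. Of any two distinct ones, the smaller is $o(1)$ times the larger. In Steps 3–5, the symbols $O$ and $o$ refer to $\lambda\to\infty$ with the training set and $m$ fixed.

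*Step 3: The address.* Apply Lemma 3 to the blocks, padded with intervals containing no patterns, using an odd $\nu=O(\sqrt m)$. If $B_t$ has position $(a,b)$, put

$$g_t=\mathrm{Row}_a+\mathrm{Col}_b,\qquad\phi_t=g_t-h_t .$$

Thus $g_t=2$ on $B_t$, $g_t\in\{0,1\}$ on the other blocks, and always $|\phi_t|\le2$. Give storage neuron $j$ the excitation

$$q_j=\kappa_j^2(2g_j-1)+\sum_{t<j}\theta_{tj}\phi_t-\Big(y-\sum_{t<j}w_{tj}\phi_t\Big)^2 .\tag{2}$$

This is of type M. Whatever the coefficients are, at the patterns of $B_t$ we have

$$\phi_1=\dots=\phi_{t-1}=0,\qquad\phi_t=2\text{ on }B_t^+,\qquad\phi_t=1\text{ on }B_t^- .\tag{3}$$

Indeed, by induction on $u\le t$, both sums in $q_u$ vanish. For $u<t$ we have $y<\kappa_u$ and $g_u\in\{0,1\}$, so $h_u=g_u$. For $u=t$ we have $q_t=3\kappa_t^2-y^2$, which is negative on $B_t^+$ and positive on $B_t^-$ for large $\lambda$. None of these excitations is zero.

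We choose the coefficients in order of increasing $j$ and, for each $j$, of decreasing $t$. They will satisfy

$$w_{tj}=O(\tau_{t-1}),\qquad\theta_{tj}=O(\tau_{t-1}^2).\tag{4}$$

Fix $t<j$ and write $w=w_{tj}$, $\theta=\theta_{tj}$. By (3), at a pattern $y\in B_t$,

$$q_j=\phi_t\theta+\alpha-(y-\phi_tw-\gamma)^2 .\tag{5}$$

Here $\alpha$ and $\gamma$ collect the first term of (2) and the terms with index greater than $t$. They depend on the pattern but are already determined. By (4), $\alpha=O(\tau_t^2)$ and $\gamma=O(\tau_t)$. Since $\tau_t=o(y)$,

$$q_j=\phi_t\theta-(y-\phi_tw)^2+O\big(\tau_t(y+|w|)\big).\tag{6}$$

*Step 4: Neurons $j\le m_0$.* Write $p=p_{tj}$ and $\rho=\rho_{tj}$, so that $\rho=o(p)$. Set

$$w=p/2,\qquad\theta=(p/2-\rho)^2,$$

which satisfies (4). On $B_t^+$, (6) becomes

$$q_j=\tfrac12p^2-(y-p)^2+o\big((y+p)^2\big).$$

This is positive at $y=p$ and negative at every other pattern. On $B_t^-$, (6) becomes

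$$q_j=(y-\rho)(p-\rho-y)+O(\tau_tp).$$

Here $p-\rho-y=(1+o(1))p$ and $\tau_t=o(|y-\rho|)$, so $q_j$ has the sign of $y-\rho$. In particular, the neurons $j\le m_0$ are strict.

*Step 5: Neurons $j>m_0$.* Write $p=p_{tj}$ and $p'=p'_{tj}$. Let $\alpha,\gamma$ and $\alpha',\gamma'$ be the values in (5) at these two patterns, and put $z=p-\gamma$, $z'=p'-\gamma'$. Then $z'-z=(1+o(1))p'$. Set

$$w=\frac{z+z'}2-\frac{\alpha'-\alpha}{2(z'-z)},\qquad\theta=(z-w)^2-\alpha .$$

By (5), $q_j=0$ at both $p$ and $p'$. Also $w=O(p')$ and $\theta=O(p'^2)$, so (4) holds.

The function $\theta-(y-w)^2-(y-p)(p'-y)$ is affine in $y$. By (6) it is $O(\tau_tp')$ at $p$ and $p'$, so its slope is $O(\tau_t)$. Hence on $B_t^-$,

$$q_j=(y-p)(p'-y)+O\big(\tau_t(y+p')\big).$$

At a pattern other than $p$ and $p'$, we have $\tau_t=o(|y-p|)$ and $|p'-y|=(1+o(1))(y+p')$, so the first term dominates. Thus, on $B_t^-$, $h_j$ equals $\frac12$ at $p$ and $p'$, equals $1$ between them, and equals $0$ elsewhere. On $B_t^+$, (6) gives $q_j=-(1+o(1))y^2$, so $h_j=0$.

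Fix $\lambda$ large enough for all these finitely many sign conditions.

*Step 6: The output.* Let $\epsilon_j=(-1)^j/2$ for $j\le m_0$ and $\epsilon_j=(-1)^j$ for $j>m_0$. For a pattern in $B_t$, put

$$W=\sum_{j>t}\epsilon_jh_j,\qquad Z=\sum_{j\le t}\epsilon_jh_j .$$

On $B_t^+$, $W$ is $\pm\frac12$ at the positive patterns and $0$ elsewhere. On $B_t^-$, the two neurons of a pair cancel except at their enclosed pattern, where they contribute $\pm\frac12$. A neuron $t+1$ paired with $t$ outputs $0$ there. The neurons $j>m_0$ contribute only on the disjoint intervals $[p_{tj},p'_{tj}]$, whose only positive patterns are their ends. Therefore $W=\pm\frac12$ at every positive pattern, and $W\in\{0,\pm1\}$ at every negative one.

By Step 3, $Z$ is constant on each half-block. The indices $j<t$ with $h_j=1$ are those in the row or the column of $t$. They form two disjoint arithmetic progressions with odd differences $1$ and $\nu$, along which the signs of $\epsilon_j$ alternate. Splitting each progression at $m_0$ shows that it contributes at most $\frac32$ in absolute value. So $Z$ is a multiple of $\frac12$ with $|Z|\le4$.

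Apply Lemma 3 to the half-blocks and to the at most $17$ level sets of $Z$. With $O(\sqrt m)$ more neurons, $W=\sum_{j=1}^m\epsilon_jh_j-Z$ becomes an affine function of available outputs. Four neurons compare $W$ with $\pm\frac14$ and $\pm\frac34$, and a last strict neuron gives the required label. Lemma 2 completes the proof. □

Large depth is not essential here. Divide the storage neurons into $L\le m/2$ consecutive groups of nearly equal even sizes. Delete the terms of (2) in which $t$ and $j$ belong to the same group, together with the positive patterns assigned to them. For such $t<j$ we get $q_j=O(\tau_t^2)-y^2<0$ on $B_t$, and the rest of the proof is unchanged. The resulting network has $L+5$ layers and loses only $O(m^2/L)$ patterns.

A simpler version of the construction handles the other two types.

**Theorem 3:** Let $m$ and $m_0$ be as in Theorem 2. With $m+O(\sqrt m)$ neurons, one can attain

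1) capability $m^2-m+1$ for type S, using one sigmoidal neuron;
2) capability $m^2-m-\frac12m_0^2+1$ for type L, using $m-m_0+1$ sigmoidal neurons.

*Proof:* Use undivided blocks $B_t$. For type L, the input neuron computes $y=\sigma(\lambda(x-x_*))$, which has the same separating property. Put

$$\phi_t=1-h_t,\qquad e_j=y-\sum_{t<j}w_{tj}\phi_t,$$

and take $q_j=\tau_j^2-e_j^2$ for type S and $q_j=\tau_j-e_j$ for type L. By induction, $\phi_1=\dots=\phi_{t-1}=0$ and $\phi_t=1$ on $B_t$. We again choose $w_{tj}=O(\tau_{t-1})$, in the same order as before. Then $e_j=y-w_{tj}+O(\tau_t)$ on $B_t$ for $j>t$.

1) Assign one positive pattern $p_{tj}\in B_t$ to each $t<j$, for a total of $\binom m2$. Choose $w_{tj}$ so that $e_j=0$ at $p_{tj}$. Then $e_j=y-p_{tj}+O(\tau_t)$ on $B_t$, so $q_j$ is positive at $p_{tj}$ and negative at the other patterns of $B_t$. Step 6 applies with $\epsilon_j=(-1)^j/2$ for all $j$.

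2) For each pair $(j,j+1)$ with $t<j<m_0$, take $w_{tj}$ and $w_{t,j+1}$ to be markers in $B_t$ that enclose one positive pattern and no other pattern. The two outputs differ on $B_t$ only at that pattern. For odd $t<m_0$, put $w_{t,t+1}=0$, so that $h_{t+1}=0$ on $B_t$.

To each $j>\max(t,m_0)$ assign one positive pattern $p_{tj}\in B_t$. Let these increase with $j$ and lie to the left of the enclosed patterns of $B_t$. Choose $w_{tj}$ so that $q_j=0$ at $p_{tj}$. On $B_t$, the outputs of these neurons form a run of zeros followed by a run of ones, separated by a single $\frac12$ exactly at the patterns $p_{tj}$. Their alternating sum is $\pm\frac12$ at those patterns, $0$ at the enclosed patterns, and $0$ or $\pm1$ elsewhere.

The number of positive patterns is $\binom m2-m_0^2/4$. Step 6 again applies, since $Z=\sum_{j<t}\epsilon_j$ is bounded. □

Without a sigmoidal neuron, Step 2 is unavailable. In this case we obtain the exact constant for type L, but only a lower bound for type M.

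**Theorem 4:** We have $N_L(k,0)\ge\frac12k^2-O(k^{3/2})$ and, for $k\ge2$, $N_M(k,0)\ge(k-1)(k-2)+1$.

*Proof:* For type L, let $\nu=\lceil\sqrt m\rceil$ and arrange the indices $1,\dots,m$ in rows of length $\nu$. Put $\max(m-t-\nu,0)$ patterns in the block $B_t=(\tau_t,\tau_{t-1})$, for a total of $\binom{m-\nu}2$. If $B_t$ contains patterns, the rows after that of $t$ contain more indices than $B_t$ has patterns. We can therefore give these patterns, from left to right, nondecreasing indices from those rows, even for one class and odd for the other.

Put $\rho_{tt}=\tau_t$. For $j>t$, choose a marker $\rho_{tj}$ such that the patterns of $B_t$ below it are those of index at most $j$. The binary vectors $1^{t-1}0^{j-t}$, $1\le t\le j$, are affinely independent, so some affine function $f_j$ takes the values $\rho_{tj}$ at them. Let

$$h_j=\mathcal H\big(f_j(h_1,\dots,h_{j-1})-x\big).$$

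By induction, at a pattern of $B_t$ with index $i$, the outputs begin with $1^{t-1}0^{i-t}1$. For each row $a$, use Lemma 3 to add a neuron with excitation

$$\sum_{j\text{ in a later row}}(-\tfrac12)^jh_j-2(1-\mathrm{Row}_a).$$

The first nonzero term dominates the sum. So this neuron fires exactly when $t$ is in row $a$ and $i$ is even. The output is the disjunction of these neurons, and $m+O(\sqrt m)$ neurons have been used.

For type M, put $m=k-1$. Assign one pattern $p_{tj}\in B_t$ of the smaller class to each $t<j\le m$, adding patterns if necessary. Let $q_j=a_j-(x-c_j)^2$, where $a_j$ and $c_j$ are affine in $(h_1,\dots,h_{j-1})$. At the zero vector, choose their values so that $q_j\ge0$ exactly on $[\tau_j,\tau_{j-1}]$. At the $t$th unit vector, take $a_j=0$ and $c_j=p_{tj}$. Then $a_j<0$ at every sum of two unit vectors. On $B_t$, neuron $t$ fires, and a second neuron fires exactly at the patterns $p_{tj}$. The last neuron compares $\sum_jh_j$ with $\frac32$. □

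**Corollary 2:** Uniformly for $1\le s\le k$,

$$
\begin{aligned}
N_L(k,s)&=k^2-\tfrac12(k-s)^2+O(k^{3/2}),\\
N_S(k,s)&=k^2+O(k^{3/2}),\\
N_M(k,s)&=2k^2-\tfrac12(k-s)^2+O(k^{3/2}).
\end{aligned}
$$

The first formula also holds for $s=0$.

*Proof:* The upper bounds are Corollary 1. For the lower bounds, choose an even $m=k-O(\sqrt k)$ for which the constructions use at most $k$ neurons. Let $m_0$ be the least even number that is at least $\max(m-s+1,0)$. Then $m_0\le m$, $m-m_0+1\le s$, and $m_0\le k-s+2$. Apply Theorems 2 and 3, and Theorem 4 for $s=0$. □

Let us compare the neuron types. A network of $k$ neurons has about $k^2/2$ connections, and by Lemma 2 the constructions also work with every neuron sigmoidal. Corollary 2 thus gives the following values, each exact to leading order.

| Neurons | Neurons needed for $N$ patterns | Patterns per connection | Patterns per parameter |
|---|---|---|---|
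| Linear, all Heaviside (or all but one) | $\sqrt{2N}$ | 1 | 1 |
| Linear, sigmoidal | $\sqrt N$ | 2 | 2 |
| Single-threshold, at least one sigmoidal | $\sqrt N$ | 2 | 2 |
| Multithreshold, all but one Heaviside | $\sqrt{2N/3}$ | 3 | 3/2 |
| Multithreshold, sigmoidal | $\sqrt{N/2}$ | 4 | 2 |

## IV. Concluding Remarks and Future Works

We have determined the leading term of the capability of $k$ multithreshold quadratic neurons, for every positive number of sigmoidal neurons among them. On a connection between saturated neurons, the weight is worth two patterns and the threshold only one. Saturating all neurons but one therefore costs linear neurons half of their capability and multithreshold neurons a quarter, while single-threshold neurons lose nothing. The factors four and two reported in [2] are exact for the best architectures, but attaining them requires all but $o(k)$ of the neurons to be sigmoidal. As in [2], these results concern existence and place no bound on the size or precision of the weights. Two questions are left open.

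1) For multithreshold networks with no sigmoidal neuron, we have proved only $k^2-O(k)\le N_M(k,0)\le\frac32k^2+O(k)$. Can a single sigmoidal neuron change the leading constant?
2) Can the error $O(k^{3/2})$, which comes from the auxiliary neurons of Lemma 3, be reduced to $O(k)$?
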